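# The Exact Logarithmic Gap Between Passive-Aggressive and Optimal Online Classification with Two Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On instances of norm at most $R$ that a matrix $U$ separates with unit margin, the PAML algorithm of Zhai and Wang makes at most $N=2R^2\|U\|_F^2$ mistakes. For two labels and unrestricted dimension, we prove that the optimal deterministic mistake bound is $N-(c+o(1))\ln N$, with an explicit constant $c\approx6.04$. PAML itself can be forced to make $N-O(1)$ mistakes. For unit-norm instances, we also lower the constant $8/3$ in the nonseparable loss bound of PAML to $1+2/\sqrt3$. This constant is sharp for PAML with three or more labels.

CONTENTS

I. Problem setting and main result
II. Derivation of the coefficient
III. Derivation of the adversary
IV. Detailed proof for the matching bound
V. Detailed proof for the theorems on PAML
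VI. Comparison of the bounds

## I. PROBLEM SETTING AND MAIN RESULT

We use the model of [1] and the numbering of its supplement. A matrix $W=[w^{(1)},\dots,w^{(L+1)}]\in\mathbb R^{d\times(L+1)}$ holds $L$ label predictors and one threshold predictor. The *score* of label $j$ on $x$ is $x^\top(w^{(j)}-w^{(L+1)})$. A matrix *separates* $(x,Y)$ if it gives score at least $1$ to the labels in $Y$ and at most $-1$ to the others. A *mistake* is a round whose predicted label set is not the true one.

Let $\mathrm{opt}_L(N)$ be the best worst-case number of mistakes of a deterministic learner, over all dimensions, on sequences with $\|x_t\|\le R$ that are separated by some $U$ with $2R^2\|U\|_F^2\le N$. Theorems 1 and 3 of [1] give $\mathrm{opt}_L(N)\le N$.

**Theorem 1.** *Let $\lambda$ be the unique positive solution of*
$$\int_0^{\pi/2}\ln\min\{4\lambda\cos^2\varphi,\ \tfrac14+\lambda\cos^2\varphi\}\,d\varphi=0,\tag{1}$$
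*and let*
$$c=2+2\lambda-\frac2\pi\left(\sqrt{4\lambda+1}\,\arctan\sqrt{\frac{12\lambda-1}{4\lambda+1}}-\arctan\sqrt{12\lambda-1}\right).$$
*Then $\mathrm{opt}_2(N)=N-(c+o(1))\ln N$ as $N\to\infty$.*

Numerically, $\lambda\approx2.69$ and $c\approx6.04$. The proofs do not use these decimals.

*Earlier work.* For $L=1$, the Perceptron bound [2] and orthonormal instances give $\mathrm{opt}_1(N)=\lfloor N\rfloor$. For $L=2$, orthonormal instances force only $\lfloor3N/4\rfloor$ mistakes. The analyses in [1], [3] and [4] give upper bounds, and the multiclass bounds recorded in [5] match only up to a constant factor. We know of no published second-order term for this problem. Our proof uses the dual view of online learning [6] and reweights aggregated past constraints, as ROMMA does [7]. The extremal problem in Section II is a variant of Szegő's.

*Normalization.* Rescale so that $R=1$. Put $V=\sqrt2\,U$, $a_j=(e_j-e_{L+1})/\sqrt2$ and $x\otimes a=xa^\top$. Norms of matrices are Frobenius norms. Scores become $\langle V,x\otimes a_j\rangle$, and the budget becomes $\|V\|^2\le N$. The shared threshold appears as
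$$\|a_j\|=1,\qquad\langle a_i,a_j\rangle=\tfrac12\quad(i\ne j).$$

An *$N$-tree* is a complete binary tree with an instance of norm at most $1$ at each internal node and different label sets on its two outgoing edges. Every root-to-leaf path must be separated by some $V$ with $\|V\|^2\le N$.

By Littlestone's argument [8], [9], $\mathrm{opt}_L(N)$ is the largest depth of an $N$-tree. The adversary follows an edge that contradicts the prediction. Conversely, at most one label set preserves the depth available to the remaining comparators, and the learner predicts that set. Theorem 1 therefore follows from Theorems 2 and 3 below.

## II. DERIVATION OF THE COEFFICIENT

Let $J(x)=x-1-\ln x$ for $x\ge1$, and $J(x)=0$ otherwise. Define
$$\Phi(x)=x+J(3x),\qquad X(u)=\min\{u,(u+1)/4\}.$$
On $[0,\infty)$ the function $\Phi$ is convex, with $1\le\Phi'\le4$. For $u>0$, the point $X(u)$ minimizes $\Phi(x)-u\ln x$. Write $\oint$ for the average over the unit circle, and put $\mathcal E=c/2-1$.

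**Lemma 1.**

*a) There are numbers $\mathcal E_\rho$, $0<\rho<1$, tending to $\mathcal E$ as $\rho\to1$, such that every polynomial $q$ with $q(\rho)>0$ satisfies*
$$\oint\Phi(|q|)\ge(1-\rho^2)\big(\mathcal E_\rho+\lambda\ln q(\rho)\big).$$

*b) For every $\eta>0$ there are $\rho\in(0,1)$ and real polynomials $g,h$ with $g(0)=h(0)=0$, $g(\rho)=h(\rho)=1/\rho$ and*
$$\oint|g|^2+\oint\Phi(|h|^2)\le(1+\mathcal E+\eta)\ln\rho^{-2}.$$

*Proof.* The integral in (1) is continuous, strictly increasing and unbounded in $\lambda$, and it is negative at $\lambda=1$. So $\lambda>1$ is well defined.

Let $P_\rho(z)=(1-\rho^2)/|z-\rho|^2$ and $u=\lambda(1-\rho^2)P_\rho$. Set
$$A_\rho=\frac1{1-\rho^2}\oint\Phi(X(u)),\qquad B_\rho=\oint P_\rho\ln X(u).$$
The substitution $z=(w+\rho)/(1+\rho w)$ turns the Poisson measure into the uniform one and gives $u=\lambda|1+\rho w|^2$. In the variable $w$,
$$A_\rho=\lambda\oint\frac{\Phi(X(u))}u,\qquad B_\rho=\ln\lambda+\oint\ln\frac{X(u)}u.$$
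Both integrands extend continuously to $u=0$. As $\rho\to1$, we have $u\to4\lambda\cos^2\varphi$ uniformly, where $w=e^{2i\varphi}$. Hence $B_\rho\to0$ by (1).

Also $\Phi(X(u))=u-\max\{0,\ln(3(u+1)/4)\}$. Substituting $s=\tan\varphi$ and integrating by parts gives
$$A_\rho\to\lambda-\frac1{2\pi}\int_0^{\sqrt{12\lambda-1}}\ln\frac{3(s^2+1+4\lambda)}{4(s^2+1)}\,ds=\mathcal E.$$

a) Integrate $\Phi(|q|)\ge\Phi(X(u))+u(\ln|q|-\ln X(u))$. Subharmonicity gives $\oint P_\rho\ln|q|\ge\ln q(\rho)$, so we can take $\mathcal E_\rho=A_\rho-\lambda B_\rho$.

b) Approximate $X(u)$ uniformly by a positive cosine polynomial. By the Fejér–Riesz theorem, this equals $|h_0|^2$ for a real polynomial $h_0$ with no zero in the closed disc. Then $2\ln|h_0(\rho)|$ is arbitrarily close to $B_\rho$.

Let $g_0$ be a long Taylor polynomial of $(1-\rho^2)/(1-\rho z)$. That function has value $1$ at $\rho$ and mean square $1-\rho^2$. Take
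$$g(z)=\frac{zg_0(z)}{\rho^2g_0(\rho)},\qquad h(z)=\frac{zh_0(z)}{\rho^2h_0(\rho)}.$$
The denominators tend to $1$ in modulus as $\rho\to1$. Since $\Phi(\kappa x)\le(1+4|\kappa-1|)\Phi(x)$ and $1-\rho^2\le\ln\rho^{-2}$, the claim follows. □

## III. DERIVATION OF THE ADVERSARY

A vector is *fresh* if it is orthogonal to everything introduced before it. When $i\in\{1,2\}$, we write $j=3-i$. We first give a crude adversary, which the optimal one uses at the start and as a fallback.

**Lemma 2.** *Let $L\ge2$, $T\ge1$, $T_1=\lceil T/2\rceil$ and $T_2=\lfloor T/2\rfloor$. There is a tree of depth $T$ in which each path is separated by some $z_1\otimes a_1+z_2\otimes a_2$ with $z_1\perp z_2$ and*
$$T_i\le\|z_i\|^2\le T_i+45\ln T+91.$$
*Consequently $\mathrm{opt}_L(N)\ge N-90\ln N-183$ for $N\ge1$.*

*Proof.* Start with orthogonal $z_1,z_2$ of squared norm $46$, and let $i$ alternate between $1$ and $2$. In the $m$-th round of label $i$, both squared norms will be at least $45+m$. Thus
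$$x'=3z_i/\|z_i\|^2-6z_j/\|z_j\|^2$$
satisfies $\theta^2:=1-\|x'\|^2\ge m/(45+m)$.

Present $x=x'+\theta b$ with a fresh unit vector $b$. The edges are $\{i\}$, for $\sigma=1$, and $\varnothing$, for $\sigma=-1$. Add $\sigma b/\theta$ to $z_i$. This raises $\|z_i\|^2$ by an amount in $[1,1+45/m]$.

Later additions are orthogonal to $x$, so finally $\langle x,z_i\rangle=3+\sigma$ and $\langle x,z_j\rangle=-6$. The scores are $\sigma$ for label $i$, $(\sigma-9)/2$ for label $j$, and $(\sigma-3)/2$ for any other label. Summing the increments proves the bounds. □

In this section and the next, $T\to\infty$ and
$$\Lambda=\ln T,\qquad\nu=e^{\sqrt\Lambda},\qquad m_k=\lceil\nu^2\rho^{-2k}\rceil.$$
Note that $\nu$ exceeds every power of $\Lambda$, while $\ln\nu=o(\Lambda)$.

**Theorem 2.** *For $L=2$ there are $N$-trees of depth $T$ with $N\le T+(c+o(1))\ln T$.*

*Proof.* Fix $\eta>0$ and take $\rho$, $g=\sum_{l=1}^ng_lz^l$ and $h=\sum_{l=1}^nh_lz^l$ from Lemma 1b. Implied constants may depend on these choices. Put $\delta=\Lambda^{-1/2}$.

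1) *Blocks.* For each $k=1-n,\dots,0$, run Lemma 2 for $2m_k$ rounds in fresh coordinates. This yields orthogonal *seeds* $z_{k,1},z_{k,2}$ of squared norm $m_k+O(\sqrt\Lambda)$.

The main phase has blocks $I=(k,i)$, $1\le k\le p$, in lexicographic order. Block $(k,i)$ has $m_k$ rounds. In each round $t$ of it, label $j$ is relevant, and the edge determines the sign $\sigma_t$ of label $i$. Choose the least $p$ that provides at least $T$ rounds in all. Then $p\ln\rho^{-2}\le\Lambda$.

Each block will produce a vector $z_I$ in its own coordinates. For seeds and completed blocks put $\hat z_I=z_I/\|z_I\|$. For a block that is never completed, let $\hat z_I$ be a fresh unit vector. The $\hat z_I$ are orthonormal.

2) *The common direction of a block.* Let $H$ be the $p\times p$ lower triangular matrix with $H_{k,k-l}=h_l$. Put
$$\Sigma=3HH^\top+(\mathbf I-3HH^\top)_+,\qquad\bar\Sigma=\Sigma\oplus\Sigma,$$
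where $\mathbf I$ is the identity and $(\cdot)_+$ is the positive part. The eigenvalues of $\Sigma$ lie in $[1,O(1)]$.

For each $i$, take vectors $y_{1,i},\dots,y_{p,i}$ in a fresh subspace, with Gram matrix $(\mathbf I-3HH^\top)_+$. Define
$$o_{k,i}=\sum_{l=1}^n(2h_l\hat z_{k-l,j}-g_l\hat z_{k-l,i})+y_{k,i}.$$
This vector is known when its block begins. Its norm is $O(1)$ and does not depend on the path.

Let $a_j^\perp=(2a_i-a_j)/\sqrt3$, a unit vector orthogonal to $a_j$. Let $\mathcal Z$ be spanned by all $\hat z_{k,i}\otimes a_i^\perp$ and $y_{k,i}\otimes a_i$ with $k\ge1$. The projection of $o_{k,i}\otimes a_i$ on $\mathcal Z$ is
$$\sqrt3\sum_{l<k}h_l\,\hat z_{k-l,j}\otimes a_j^\perp+y_{k,i}\otimes a_i.$$
These projections have Gram matrix $\bar\Sigma$. So for each $\zeta\in\mathbb R^{2p}$ there is $Z\in\mathcal Z$ with
$$\langle Z,o_I\otimes a_i\rangle=\zeta_I\ \text{ for all }I=(k,i),\qquad\|Z\|^2=\zeta^\top\bar\Sigma^{-1}\zeta.\tag{2}$$

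3) *Target values.* Index vectors $v$ by the planned rounds of the main phase. Let the columns of $B$ be the normalized indicators of the blocks, and write $\zeta=B^\top v$. Define the symmetric matrix $Q$ by
$$v^\top Qv=\|v\|^2-\|\zeta\|^2+\zeta^\top(\bar\Sigma^{-1}+\delta\mathbf I)\zeta.$$
Factor $Q^{-1}=\Gamma D\Gamma^\top$, with $\Gamma$ unit lower triangular and $D$ diagonal.

The spectrum of $Q^{-1}$ lies in $[1/2,O(1)]$. For $t$ in block $(k,i)$, the $t$-th column of $Q^{-1}-\mathbf I$ has squared norm $O(1/m_k)$ and diagonal entry $O(1/m_k)$. The Schur complement formula gives
$$D_t=1+O(1/m_k).\tag{3}$$

Let $v^{(t)}=\Gamma(\sigma_1,\dots,\sigma_t,0,\dots,0)^\top$ and $\zeta^{(t)}=B^\top v^{(t)}$. On every path,
$$v^{(t)\top}Qv^{(t)}=\sum_{s\le t}1/D_s.\tag{4}$$
For $s\le t$ we have $v_s^{(t)}=\sigma_s+v_s^{(s-1)}$. For $s>t$ we have $(Qv^{(t)})_s=0$, and hence $|v_s^{(t)}|\le\|\zeta^{(t)}\|/\sqrt{m_k}$ when $s$ is in block $(k,i)$.

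Stop the main phase after its first round $\tau$ at which $\|\zeta^{(\tau)}\|\ge\Lambda$ or $T$ rounds have been played in all. Write $v=v^{(\tau)}$ and $\zeta=\zeta^{(\tau)}$. Each increment $v^{(t)}-v^{(t-1)}$ has quadratic form $1/D_t$, so its norm is $O(1)$. Thus $\|\zeta\|\le2\Lambda$.

4) *Instances.* Give the rounds of block $I=(k,i)$ fresh orthonormal vectors $b_t$, with mean $\bar b_I$. Set
$$\kappa_I^2=1+\frac{\|o_I\|^2-1+\delta}{m_k},\qquad z_I=\kappa_I\sum_{t\in I}v_t(b_t-\bar b_I).$$
Then $\|z_I\|^2=\kappa_I^2(\sum_{t\in I}v_t^2-\zeta_I^2)$. Once the block is completed, $z_I$ is known and $\|z_I\|=\nu\rho^{-k}+O(\Lambda)$.

Let $S=\sum z_{k,i}\otimes a_i$, including the seeds. Since $g(\rho)=h(\rho)=1/\rho$, every block that begins satisfies
$$\langle S,o_I\otimes a_i\rangle=O(\Lambda),\qquad\langle S,o_I\otimes a_j\rangle=\frac3{2\rho}\sqrt{m_k}+O(\Lambda).\tag{5}$$
Both numbers depend only on earlier blocks and seeds. In round $t\in I$, present
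$$x_t=\frac{o_I}{\sqrt{m_k}}+\xi_t\hat z_{k-1,i}+\frac{b_t-\bar b_I}{\kappa_I},\qquad\xi_t=-\frac{v_t^{(t-1)}+\langle S,o_I\otimes a_i\rangle/\sqrt{m_k}}{\|z_{k-1,i}\|}.$$
The instance depends only on earlier signs. As $\xi_t=O(\Lambda/m_k)$,
$$\|x_t\|^2=1-\delta/m_k+O(\Lambda m_k^{-3/2})\le1.$$

5) *Separation.* Take $V=S+Z$, with $Z$ from (2). The seed rounds keep their scores. For a played round $t\in I$, label $i$ has score
$$-v_t^{(t-1)}+\Big(v_t-\frac{\zeta_I}{\sqrt{m_k}}\Big)+\frac{\zeta_I}{\sqrt{m_k}}=\sigma_t.$$
The projection of $x_t$ on the span of the $\hat z$'s and $y$'s has norm $O(m_k^{-1/2})$, and $\|Z\|\le2\Lambda$. So $Z$ changes the score of label $j$ by $o(1)$. By (5), that score is $3/(2\rho)+\sigma_t/2+o(1)\ge1$.

6) *Norm.* The terms of $S$ are orthogonal to each other and to $Z$. Let $T'$ count all rounds played so far. By (2) and (4),
$$\|V\|^2-T'=\sum_{t\le\tau}\Big(\frac1{D_t}-1\Big)-\delta\|\zeta\|^2+\sum_I(\kappa_I^2-1)\Big(\sum_{t\in I}v_t^2-\zeta_I^2\Big)+O(\sqrt\Lambda).\tag{6}$$
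Each term of the sum over $I$ is $O(1)$. For a completed block it equals $\|o_I\|^2-1+O(\delta)$.

a) If $\|\zeta\|\ge\Lambda$, then (6) is at most $O(\Lambda)-\Lambda^{3/2}$. Play any remaining rounds by Lemma 2 in fresh coordinates. The total squared norm is then below $T$.

b) Otherwise $T'=T$, and at most two blocks are incomplete. By (3), the first sum in (6) is
$$\ln\det Q+O(1)=-2\ln\det\Sigma+O(\sqrt\Lambda).$$
For each $i$,
$$\sum_k\|o_{k,i}\|^2=p\oint|g|^2+\operatorname{tr}HH^\top+\operatorname{tr}\Sigma+O(1).$$
Since $\operatorname{tr}\Sigma-p-\ln\det\Sigma=\operatorname{tr}J(3HH^\top)$, we obtain
$$\|V\|^2-T=2p\oint|g|^2+2\operatorname{tr}\Phi(HH^\top)+O(\sqrt\Lambda).$$
The matrix $H$ differs in rank at most $n$ from the circulant matrix with symbol $h$. Interlacing gives $\operatorname{tr}\Phi(HH^\top)=p\oint\Phi(|h|^2)+O(1)$. By Lemma 1b, $\|V\|^2\le T+(c+2\eta+o(1))\Lambda$.

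As $\eta$ was arbitrary, the theorem follows. □

## IV. DETAILED PROOF FOR THE MATCHING BOUND

For a positive definite matrix $M$, let $\mathcal D(M)=\operatorname{tr}(M-\mathbf I)-\ln\det M\ge0$. We use three classical facts [10].

- *Fischer's inequality* implies that $\mathcal D(M)$ is at least the sum of $\mathcal D$ over the diagonal blocks of $M$. In particular, $\mathcal D(K^\top MK)\le\mathcal D(M)$ when $K^\top K=\mathbf I$.
- *Horn's inequality* says that the singular values $s_k(AB)$ are weakly log-majorized by $s_k(A)s_k(B)$.
- *Ky Fan's inequality* says that the moduli of the diagonal entries, in any orthonormal basis, are weakly majorized by the singular values.

**Theorem 3.** *For $L=2$, every $N$-tree of depth $T$ has $N\ge T+(c-o(1))\ln T$.*

*Proof.* Put $\Delta=N-T$ and assume $\Delta\le c\Lambda$. Fix $\rho\in(0,1)$. We write $\tilde O$ to hide powers of $\Lambda$, and $\varepsilon$ for any scalar or matrix of size $\tilde O(\nu^{-1/2})$. By adding a coordinate on which the comparators vanish, we may assume $\|x_t\|=1$.

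1) *A random path.* Follow a uniformly random path, and let $V$ be the comparator of its leaf. A round is *single with label $i$* if its two label sets differ only in $i$. Otherwise it is *double*, and we set $i=1$. Let $\sigma_t$ be the sign of label $i$, which is a fair coin, and let $\phi_t=x_t\otimes a_i$. In a single round, the sign $\omega_t$ of the other label is predictable.

Conditional expectations of $V$ satisfy the margin constraints already revealed. So the increment of the Doob martingale of $V$ changes the score of each differing label by at least $1$. Its squared norm is therefore at least $1$, and at least $4/3$ in a double round, because $\|a_1\pm a_2\|^2\le3$. Thus the expected number of double rounds is at most $3\Delta$. For $S=\sum_{t\text{ single}}\sigma_t\phi_t$, expanding the square gives
$$\mathbb E\|V-S\|^2\le N-\mathbb E\,\#\{\text{single rounds}\}\le4\Delta.\tag{7}$$

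2) *Cells.* For each label, divide its single rounds into consecutive *groups* of sizes $m_1,m_2,\dots$. Cut time whenever either label completes a group. This produces at most $p=O(\Lambda)$ *periods*, and we pad with empty periods to get exactly $p$.

The *cell* $I=(k,i)$ consists of the single rounds of label $i$ in period $k$. Membership in a cell is predictable. Define
$$z_I=\sum_{t\in I}\sigma_tx_t+\sqrt\nu\,b_I,\qquad o_I=\sum_{t\in I}\omega_tx_t+\sqrt\nu\,b'_I,\qquad n_I=|I|+\nu.$$
Here the $b_I,b'_I$ are new orthonormal directions on which $V$ vanishes. A superscript $t$ restricts the sums to rounds up to $t$.

Let $\Psi_t$ be the linear map with the $4p$ columns $z_I^t\otimes a_i$ and $o_I^t\otimes a_i$. Then $\Psi_t=\Psi_{t-1}+\phi_tf_t^\top$, where $f_t$ has the two nonzero entries $\sigma_t,\omega_t$ in a single round and is zero in a double round. Put $F_t=\nu\mathbf I+\sum_{s\le t}f_sf_s^\top$.

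In a single round, let $\Psi_{t-1}w_t$ be the projection of $\phi_t$ on the range of $\Psi_{t-1}$, and let $\pi_t$ be its norm. In a double round set $w_t=0$ and $\pi_t=0$. The components along the new directions show that
$$\nu\|w_t\|^2\le\min\{\pi_t^2,1-\pi_t^2\}.$$
Hence $\pi_t<1$, and $\gamma_t=\pi_t^2/(1-\pi_t^2)$ satisfies $(1+\gamma_t)^2\|w_t\|^2\le2\gamma_t/\nu$.

3) *Projections cost norm.* We claim that
$$\mathbb E\min\Big\{\sum_t\gamma_t,\ \Lambda^2\Big\}\le\Delta+1.\tag{8}$$
Define the martingale $\mu_t=\sum_{s\le t}\sigma_s\theta_s(1+\gamma_s)w_s$ as follows. If $\|\mu_{t-1}\|>1/6$, put $\theta_t=0$. Otherwise take the largest $\theta_t\in[0,1]$ with $\sum_{s\le t}\theta_s\gamma_s\le\Lambda^2$.

The squared increments sum to at most $2\Lambda^2/\nu$. So $\|\mu_t\|\le1/3$ always, and the level $1/6$ is exceeded with probability at most $72\Lambda^2/\nu$. If it is never exceeded, $\sum\theta_t\gamma_t$ equals the minimum in (8).

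Put
$$A_t=(1-\theta_t)\phi_t+\theta_t(1+\gamma_t)(\phi_t-\Psi_{t-1}w_t),\qquad A=\sum_t\sigma_tA_t.$$
Each $A_t$ is predictable, and $\|A_t\|^2\le1+\theta_t\gamma_t$ by convexity. Apart from the new directions, $A=\sum_t\alpha_t\sigma_t\phi_t$, where
$$\alpha_t=1+\theta_t\gamma_t-\sigma_tf_t^\top(\mu_T-\mu_t)\ge1-\tfrac{2\sqrt2}3>0.$$
The last term of $\alpha_t$ has mean zero. The margin constraints give $\langle V,A\rangle\ge\sum\alpha_t$. Therefore
$$N\ge\mathbb E\big[2\langle V,A\rangle-\|A\|^2\big]\ge T+\mathbb E\sum_t\theta_t\gamma_t,$$
which proves (8).

4) *A determinant bound.* Let $\mathcal D_t$ be $\mathcal D$ of the Gram matrix of $\Psi_tF_t^{-1/2}$, so $\mathcal D_0=0$. In a single round, appending the column $\phi_t$ to $\Psi_{t-1}F_{t-1}^{-1/2}$ raises $\mathcal D$ by $-\ln(1-\pi_t^2)\le\gamma_t$. Moreover,
$$\Psi_tF_t^{-1/2}=[\Psi_{t-1}F_{t-1}^{-1/2},\ \phi_t]\,K,\qquad K=\begin{pmatrix}F_{t-1}^{1/2}\\f_t^\top\end{pmatrix}F_t^{-1/2},$$
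and $K^\top K=\mathbf I$. Hence, on every path,
$$\mathcal D_t\le\sum_{s\le t}\gamma_s.\tag{9}$$

5) *Choice of one path.* For predictable $c_t$ with $|c_t|\le2T$, with probability at least $1-1/T$,
$$\Big|\sum\sigma_tc_t\Big|\le5\Lambda\Big(1+\sum c_t^2\Big)^{1/2}.\tag{10}$$
This follows from Markov's inequality for $\exp(\pm\eta\sum\sigma_tc_t-\eta^2\sum c_t^2/2)$, at $O(\Lambda)$ dyadic values of $\eta$. Apply (10), for all cells $I,I'$, to
$$\sum_{t\in I}\sigma_t\omega_t,\qquad\sum_{t\in I'}\sigma_t\langle x_t,z_I^{t-1}\rangle,\qquad\sum_{t\in I'}\sigma_t\langle x_t,o_I^{t-1}\rangle.\tag{11}$$

By (8), the event $\sum\gamma_t\le\Delta+2$ has probability at least $1/(\Delta+2)$. Outside probability $O(\Lambda^{-2})$, all the bounds (10) hold, $\|V-S\|\le\Lambda^2$ by (7), and at least $T/2$ rounds are single. Fix a path with all these properties.

By (9), $\Psi_t^\top\Psi_t\preceq O(\Lambda)F_t$. So $z_I^t$ and $o_I^t$ have norm $\tilde O(\sqrt{n_I})$. In single rounds, $|\langle x_t,z_I^{t-1}\rangle|\le2\pi_t\|z_I^{t-1}\|$, and likewise for $o_I$. Since $\sum\pi_t^2\le\Delta+2$, all three sums in (11) are $\tilde O(\sqrt{n_I})$.

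Let a hat denote division by $\sqrt{n_I}$. Expanding the inner products in time order gives
$$\langle\hat z_I,\hat z_{I'}\rangle=\mathbb 1[I=I']+\varepsilon,\tag{12}$$
$$\langle\hat z_I,z_{I'}\rangle,\ \langle\hat o_I,z_{I'}\rangle=\tilde O(1)\quad\text{if $I'$ is in a later period than $I$}.\tag{13}$$

6) *The function $\Phi$.* For $i,i'\in\{1,2\}$, define lower triangular $p\times p$ matrices by
$$H_{ii'}(k,l)=\langle\hat o_{k,i}\otimes a_i,\ \hat z_{l,i'}\otimes a_{i'}\rangle\qquad(l\le k).$$
Their entries are $\tilde O(1)$. Let $H$ be the block matrix they form.

Let $M$ be the Gram matrix of all $\hat z_I\otimes a_i$ and $\hat o_I\otimes a_i$. By the first sum in (11), $F_T$ scaled to unit diagonal is $\mathbf I+\varepsilon$. So (9) gives $\mathcal D(M)\le\Delta+3$. By (12) and (13),
$$M=\begin{pmatrix}\mathbf I+\varepsilon&H^\top+\varepsilon\\H+\varepsilon&\Omega\end{pmatrix}.$$
The Schur complement of the upper left block is $\Sigma=\Omega-HH^\top+\varepsilon$. Splitting the trace and the determinant, and using Fischer's inequality, we get
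$$\mathcal D(M)\ge\|H\|^2+\mathcal D(\Sigma_{11})+\mathcal D(\Sigma_{22})-\varepsilon.$$

Now apply Bessel's inequality in the *instance* space. There the $\hat o_{k,i}$ have Gram matrix $\Omega_{ii}$. Their inner products with the nearly orthonormal $\hat z$'s form the matrix $[H_{ii},2H_{ij}]+\varepsilon$. Thus
$$\Omega_{ii}\succeq H_{ii}H_{ii}^\top+4H_{ij}H_{ij}^\top-\varepsilon\mathbf I,\qquad\text{so}\qquad\Sigma_{ii}\succeq3H_{ij}H_{ij}^\top-\varepsilon\mathbf I.$$
We have $\mathcal D\ge\operatorname{tr}J$, and $J$ is nondecreasing and 1-Lipschitz. It follows that
$$\Delta+4\ge\|H_{11}\|^2+\|H_{22}\|^2+\operatorname{tr}\Phi(H_{12}H_{12}^\top)+\operatorname{tr}\Phi(H_{21}H_{21}^\top).\tag{14}$$

7) *The margin constraints.* Put $u_i=(\sqrt{n_{k,i}})_k$ and $t_k=\sum_{l\le k}(n_{l,1}+n_{l,2})$. The first period contains a whole group, so $t_k\ge\nu^2$.

Sum the margin constraints of $I=(k,i)$ with the nonnegative weights $1-\sigma_t\omega_t$, and divide by $\sqrt{n_I}$. This shows that both
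$$\langle V,(\hat z_I-\hat o_I)\otimes a_i\rangle\quad\text{and}\quad\langle V,(\hat o_I-\hat z_I)\otimes a_j\rangle$$
are at least $\sqrt{n_I}-\varepsilon\sqrt{t_k}$.

The matrix $V$ is within $\tilde O(\sqrt\nu)$ of $\sum_{l,i'}z_{l,i'}\otimes a_{i'}$, so we may replace it by that sum. Write $\alpha=(H_{ii}u_i)_k$ and $\beta=(H_{ij}u_j)_k$. Then (12) and (13) give
$$\alpha+\beta\le\varepsilon\sqrt{t_k},\qquad\tfrac12\alpha+2\beta\ge\tfrac32\sqrt{n_I}-\varepsilon\sqrt{t_k}.$$
Hence
$$\min\{(-H_{ii}u_i)_k,\ (H_{ij}u_j)_k\}\ge(u_i)_k-\varepsilon\sqrt{t_k}.\tag{15}$$

The largest cell of the first $k$ periods has $n_I\ge t_k/(2p)$. Applying (15) to it shows that
$$t_k=\tilde O\Big(\sum_{l\le k}n_{l,i}\Big)\quad\text{for both labels }i.\tag{16}$$
In particular, both labels complete at least $G=(1-o(1))\Lambda/\ln\rho^{-2}$ groups.

8) *Removing the order of the labels.* For $g\le G$, restrict $u_i$ to the periods after label $i$ completes group $g-1$, through its completion of group $g$. This vector has norm $(1+\varepsilon)\nu\rho^{-g}$. By (16), $t_k=\tilde O(m_g)$ in these periods. Let $B_i$ have these $G$ vectors, normalized, as its columns.

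Suppose $Y$ is lower triangular, has entries $\tilde O(1)$, and satisfies $(Yu_i)_k\ge(u_i)_k-\varepsilon\sqrt{t_k}$ for all $k$. Multiply these inequalities by the nonnegative matrix $B_i^\top$. We find that $C=B_i^\top YB_i$ is lower triangular and
$$\sum_{g'\le g}C_{gg'}\rho^{g-g'}\ge1-\varepsilon\qquad(g\le G).\tag{17}$$

a) Take $Y=-H_{ii}$. The Cauchy–Schwarz inequality, applied to each row in (17), gives
$$\|H_{ii}\|^2\ge(1-\varepsilon)G(1-\rho^2).\tag{18}$$

b) Choose a diagonal matrix $\Theta$ with entries in $[0,1]$ such that $\Theta H_{21}u_1$ is the entrywise minimum of $H_{21}u_1$ and $u_2$. By (15), its $k$-th entry is $(u_2)_k+\varepsilon\sqrt{t_k}$. Using (15) again, $Y=H_{12}\Theta H_{21}$ meets the conditions above with $i=1$.

The function $x\mapsto\Phi(e^x)$ is increasing and convex. So Horn's inequality gives
$$2\sum_k\Phi(s_k(C))\le2\sum_k\Phi\big(s_k(H_{12})s_k(H_{21})\big)\le\operatorname{tr}\Phi(H_{12}H_{12}^\top)+\operatorname{tr}\Phi(H_{21}H_{21}^\top).\tag{19}$$

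Let $q(z)=G^{-1}\sum_{g'\le g}C_{gg'}z^{g-g'}$. By (17), $q(\rho)\ge1-\varepsilon$. For $|z|=1$, the numbers $q(z\zeta)$ with $\zeta^G=1$ are the diagonal entries of $C$ in a Fourier basis. Apply Ky Fan's inequality, average over $z$, and use Lemma 1a:
$$\sum_k\Phi(s_k(C))\ge G\oint\Phi(|q|)\ge G(1-\rho^2)(\mathcal E_\rho-\varepsilon).\tag{20}$$

Combining (14) and (18)–(20) gives
$$\Delta\ge\left(\frac{1-\rho^2}{\ln\rho^{-2}}(2+2\mathcal E_\rho)-o(1)\right)\Lambda.$$
Letting $\rho\to1$ completes the proof, and with it that of Theorem 1. □

## V. DETAILED PROOF FOR THE THEOREMS ON PAML

PAML starts at $W_1=0$ and predicts the labels with positive score. Let $r_t$ be the relevant label of lowest score and $s_t$ the irrelevant label of highest score. We break ties by the smallest index. Put
$$f_{t,1}=1-\text{score}(r_t),\qquad f_{t,2}=1+\text{score}(s_t),\qquad\ell_{t,k}=\max\{0,f_{t,k}\}.$$
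The corresponding losses of $U$ are $\ell^*_{t,k}$.

The update adds $x_t(\alpha_te_{r_t}-\beta_te_{s_t}-(\alpha_t-\beta_t)e_{L+1})^\top$. For $\|x_t\|=1$, the multipliers $\alpha_t,\beta_t\ge0$ are determined by
$$f_{t,1}\le2\alpha_t-\beta_t,\qquad f_{t,2}\le2\beta_t-\alpha_t,\tag{21}$$
with equality whenever the corresponding multiplier is positive. If $r_t$ or $s_t$ does not exist, its constraint is dropped, and its loss and multiplier are zero.

Both examples below use one observation. Suppose the rows of $M$ lie in a subspace $\mathcal L$ and outnumber $\dim\mathcal L$. If $0\neq v\in\mathcal L$ and $M^\top M\succeq\|v\|^2\mathbf I$ on $\mathcal L$, then some unit vector $x$ has $M^\top x=v$. To find it, add a vector from $\ker M^\top$ to the least-norm solution. Replacing $M$ by $M+xu^\top$ then changes $M^\top M$ by
$$vu^\top+uv^\top+uu^\top.\tag{22}$$

**Theorem 4.** *For every $L\ge2$ and $N$, PAML makes at least $N-O(1)$ mistakes on some sequence of unit instances separated by a matrix $U$ with $2\|U\|^2\le N$.*

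*Proof.* Begin with $2n$ coordinate vectors, half labeled $\varnothing$ and half labeled $\{1\}$. PAML's rows become $(e_{L+1}-e_1)/2$ and $e_1-e_2$. Give $U$ the separating rows $e_{L+1}$ and $2e_1+e_{L+1}$ there.

Let $\mathcal L_1=\mathrm{span}(e_1,e_2,e_{L+1})$, with sum-zero subspace $\mathcal L_0$. Put $d_i=(e_i-e_{L+1})/2$ and $A=2d_1d_1^\top+2d_2d_2^\top$. Give $U$ three more rows in $\mathcal L_1$ whose outer products sum to $n\mathbf I+mA$ on $\mathcal L_1$. For $M=[W,U-W]$,
$$M^\top M=nK+\operatorname{diag}(0,mA),$$
where $K$ is a fixed matrix, positive definite on $\mathcal L_0\oplus\mathcal L_1$.

Cycle through the four pairs $(i,\sigma)\in\{1,2\}\times\{\pm1\}$. Choose a unit vector $x$ with
$$W^\top x=\tfrac32\sigma(e_i+e_{L+1}-2e_j),\qquad(U-W)^\top x=d_i.$$
The true set is $\{i\}$ if $\sigma=1$, and the set of all labels otherwise. The matrix $U$ separates this example. PAML gives label $i$ score $0$, makes a mistake, and adds $xd_i^\top$ by (21).

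By (22), each cycle adds $\operatorname{diag}(A,-A)$ to $M^\top M$, and the changes within a cycle are bounded. So for a large absolute constant $n$, the required instances exist for $m$ cycles. This gives $4m$ mistakes, while $2\|U\|^2=4m+18n$. □

**Theorem 5.** *Write $P_T^2=\sum_{t\le T}(\ell_{t,1}+\ell_{t,2})^2$ and $Q_T^2=\sum_{t\le T}(\ell^*_{t,1}+\ell^*_{t,2})^2$. On unit instances, PAML satisfies*
$$P_T\le(1+2/\sqrt3)\,Q_T+\sqrt2\,\|U\|\quad\text{for every }U.$$
*For each $L\ge3$, there are a fixed $U$ and an infinite sequence of examples with unit instances along which $Q_T\to\infty$ and $P_T/Q_T\to1+2/\sqrt3$.*

*Proof.* Put $\kappa=1+2/\sqrt3$.

1) *Upper bound.* Let $g_t=\max\{\alpha_t,\beta_t\}$ and $h_t=|\min\{\alpha_t,\beta_t\}-g_t/2|$. From (21),
$$\ell_{t,1}+\ell_{t,2}\le\tfrac32g_t+h_t,\qquad\tfrac12(\alpha_tf_{t,1}+\beta_tf_{t,2})=\alpha_t^2+\beta_t^2-\alpha_t\beta_t=\tfrac34g_t^2+h_t^2.$$
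Inequality (2) of [1] states that
$$\sum_t\big[\alpha_t(f_{t,1}-\ell^*_{t,1})+\beta_t(f_{t,2}-\ell^*_{t,2})-(\alpha_t^2+\beta_t^2-\alpha_t\beta_t)\big]\le\tfrac12\|U\|^2.$$
Hence $Z=\frac34\|g\|^2+\|h\|^2$ is at most $\frac12\|U\|^2+\|g\|Q_T$.

Put $F=\frac32\|g\|+\|h\|\ge P_T$. The Cauchy–Schwarz inequality gives $F^2\le4Z$. Also $F\|g\|\le\kappa Z$, because the quadratic form $\kappa Z-F\|g\|$ has discriminant $1+6\kappa-3\kappa^2=0$. If $Z>0$, multiply the bound on $Z$ by $F^2/Z$ to get $F^2\le2\|U\|^2+\kappa FQ_T$. This implies the claim, which is trivial when $Z=0$.

2) *Example.* Let $\mathcal L_0$ now consist of the sum-zero vectors supported on $\{1,2,3,L+1\}$. Begin with $3n$ coordinate vectors, labeled $\varnothing$, $\{1\}$ and $\{1,2\}$ equally often. PAML's rows then span $\mathcal L_0$. Let $U$ vanish on these coordinates and have three more rows, forming $\sqrt n$ times an orthonormal basis of $\mathcal L_0$. For $M=[W,U]$, the matrix $M^\top M$ is $n$ times a fixed matrix that is positive definite on $\mathcal L_0\oplus\mathcal L_0$.

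Cycle through the six orderings $(r,s,k)$ of $(1,2,3)$. In the coordinates $(r,s,k,L+1)$, put
$$q=(1-\sqrt3,\,-1,\,\sqrt3,\,0),\qquad b=\big(1+\tfrac2{\sqrt3},\,-1-\tfrac1{\sqrt3},\,0,\,-\tfrac1{\sqrt3}\big).$$
Choose a unit vector $x$ with $U^\top x=q$ and $W^\top x=(q-b)/2$. Declare every label except $s$ relevant.

PAML's scores for $r,s,k$ are $-\sqrt3$, $0$ and $1/\sqrt3$. Any other label has score $-1/(2\sqrt3)$. Thus $(f_{t,1},f_{t,2})=(1+\sqrt3,1)$, and the update is $xb^\top$. PAML's two losses sum to $2+\sqrt3$, and those of $U$ sum to $\sqrt3$. The ratio is $\kappa$.

It remains to show that the cycle can be repeated forever. Let $E=\sum bq^\top$ over one cycle. This matrix is invariant under permutations of the labels $1,2,3$. Its last column is zero, its rows sum to zero, and its trace is zero because $b^\top q=0$. These properties force $E=0$.

By (22), the change in $M^\top M$ over a cycle has blocks $(E+E^\top)/2$, $E$, $E^\top$ and $0$. So $M^\top M$ is periodic, and for large $n$ the required instances always exist. □

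## VI. COMPARISON OF THE BOUNDS

Table I collects the results. For $L\ge3$ we have not determined the second-order term of $\mathrm{opt}_L$. The learner attaining Theorem 1 is the one described in Section I, and we make no claim about its running time.

TABLE I. BOUNDS IN UNRESTRICTED DIMENSION

| Quantity | Labels | Bound from [1] | This paper |
|---|---|---|---|
| Optimal deterministic mistakes, separable data | $L=2$ | $\le N$ | $=N-(c+o(1))\ln N$ |
| Optimal deterministic mistakes, separable data | $L\ge3$ | $\le N$ | $\ge N-90\ln N-183$ |
| Worst-case mistakes of PAML, separable data | $L\ge2$ | $\le N$ | $=N-O(1)$ |
| Best coefficient of $Q_T$ for PAML, unit instances | $L\ge3$ | $\le8/3$ | $=1+2/\sqrt3$ |

## REFERENCES

[1] T. Zhai and H. Wang, "Online passive-aggressive multilabel classification algorithms," *IEEE Trans. Neural Netw. Learn. Syst.*, 2023, with supplementary material.

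[2] A. Novikoff, "On convergence proofs on perceptrons," *Symp. Mathematical Theory of Automata*, 1962.

[3] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer, "Online passive-aggressive algorithms," *JMLR*, 2006.

[4] T. Zhai, H. Tang and H. Wang, "Adaptive label thresholding methods for online multi-label classification," arXiv:2112.02301.

[5] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang, "Bandit multiclass linear classification: Efficient algorithms for the separable case," *ICML*, 2019.

[6] S. Shalev-Shwartz and Y. Singer, "A unified algorithmic approach for efficient online label ranking," *AISTATS*, 2007.

[7] Y. Li and P. Long, "The relaxed online maximum margin algorithm," *Machine Learning*, 2002.

[8] N. Littlestone, "Learning quickly when irrelevant attributes abound," *Machine Learning*, 1988.

[9] A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz, "Multiclass learnability and the ERM principle," *JMLR*, 2015.

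[10] R. Horn and C. Johnson, *Matrix Analysis* (1985) and *Topics in Matrix Analysis* (1991), Cambridge University Press.
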